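# One Gradient's Worth of Server Data Removes Participation Bias in Hybrid Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid federated learning (FL), the server holds a small sample of the population and uses it to correct errors caused by partial client participation. Existing non-convex analyses of this correction give the server new data in every round. To reach an $\epsilon$-stationary point they consume on the order of $\epsilon^{-4}$ server samples, which would suffice for training without clients. We determine how much server data is needed when anonymous clients participate with unknown and unequal probabilities. For a smooth non-convex objective whose sample gradients have variance $\sigma^2$, the answer is $\tilde\Theta(\sigma^2/\epsilon^2)$ samples, drawn once. This is the cost of estimating a single gradient. It does not depend on the dimension, and it depends only polylogarithmically on the length of training and on the skew of participation. Our algorithm, FedTCR, also keeps the $1/\sqrt{MT}$ rate of unbiased training with $M$ clients per round and $T$ rounds. It learns weights for the clients' data through chains of server subsamples, each of which repairs the overfitting of the previous one. Given more rounds, the same amount of server data handles time-varying participation.

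**Index Terms:** Federated learning, biased participation, server sample complexity, non-convex optimization.

## I. Introduction

Federated learning trains a model on data that remains on client devices [2]. Only some devices take part in a given round, and they are rarely representative. Availability depends on hardware, connectivity and habits of use, all of which are correlated with the data. When participants are anonymous, their messages cannot reveal this bias.

Hybrid FL supplies the missing information through a small server dataset drawn from the target population. CLG-SGD [3] trains on this dataset between aggregations. Bian, Wang, Yang, Shen and Xu [1] proposed a more ambitious use: their algorithm FedCLG lets the server data steer the clients, with the aim of removing the participation error. They ask how server and client data are best combined, and they leave unrestricted communication patterns to future work.

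The analysis in [1] assumes uniform client sampling and a new server dataset in every round. For a fixed number of clients and local steps per round, it therefore uses on the order of $\epsilon^{-4}$ server samples in total. With that many, stochastic gradient descent (SGD) on the server alone already finds an $\epsilon$-stationary point [4]. Reusing one dataset is not covered, because the model comes to depend on it. This leaves the premise of hybrid FL unproved: can a dataset that is small *in total* remove the participation error?

We show that it can, and we find the required size up to logarithmic factors.

- We introduce FedTCR (federated tiered chain reweighting). It finds an $\epsilon$-stationary point of the population objective with $\tilde O(\sigma^2/\epsilon^2)$ server samples under an unknown, biased participation law. The loss needs only the smoothness and bounded-variance conditions of [1]. Gradients may be heavy-tailed, and clients keep no state.
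- We prove that every algorithm needs $\Omega(\sigma^2/\epsilon^2)$ server samples, however many rounds it uses.
- We extend the upper bound to participation laws that change over time. Allowing $S$ changes at unknown times multiplies the number of rounds by $O(S+1)$. The law may even change in every round, although our bound on the rounds is then exponential.

Section II discusses earlier work. Section III gives the model and the lower bound. Sections IV and V describe FedTCR and its guarantees, and Section VI concludes. The appendices contain the proofs.

## II. Related Works

### A. Federated Learning

FedAvg [2] and SCAFFOLD [6] are usually analyzed under uniform sampling. Wang and Ji [7] handle unknown participation rates by estimating each client's rate from its history, which requires identifiable, returning clients. Morishita [8] weights clients by estimated inclusion probabilities and studies the effect of errors in those weights. We assume neither identities nor a model of the probabilities.

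### B. Hybrid Federated Learning

Besides [1] and [3], the closest work is SAFARI [9], which interleaves client rounds with server SGD steps. It allows some clients to be permanently absent. Its generalization bounds involve the VC dimension and a relatedness condition on the distributions.

For the server alone, SGD uses $O(L\Delta\sigma^2/\epsilon^4)$ samples [4], where $L$ is the smoothness and $\Delta$ the initial gap. This is optimal when every gradient query draws a new sample [5]. Jin et al. [10] reuse samples across subproblems that are solved to high accuracy with exact full gradients. Such gradients are unavailable under biased participation.

### C. Reweighting and Data Reuse

Reweighting a biased sample to match a reference is classical in survey calibration [11] and is related to multicalibration [12]. Reusing the reference is the subject of adaptive data analysis. For bounded queries over a finite universe, private multiplicative weights [13] achieves accuracy $\alpha$ with a sample size proportional to $\alpha^{-3}$ [18]. This is tight for mechanisms that are also accurate on their own sample [19]. Gribelyuk et al. [20] recently took up the remaining gap in $\alpha$, and Huh [21] studies dense distributions.

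We claim nothing new about bounded scalar queries. Our queries are vectors with only a variance bound. Truncating them at norm $\sigma^2/\epsilon$ and applying a bounded-query mechanism as a black box costs $\sigma^4/\epsilon^4$ samples, even if that mechanism has the ideal rate $\alpha^{-2}$. Feldman and Steinke [22] treat bounded variance directly, but their sample size grows as $\alpha^{-3}$ or as the square root of the number of queries.

Our construction borrows several ideas:

- multiplicative updates after failed tests [13];
- a variational objective for density ratios [14], and products of such ratios [15];
- union bounds over short transcripts [16], [17];
- random scalar projections of gradients [23].

The new part is a tiered arrangement of chains of held-out samples, which controls overfitting and heavy tails together. It uses no differential privacy.

## III. Problem Formulation and a Lower Bound

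### A. Problem Formulation

Write $P[h]$ for the mean of a function $h$ under a law $P$. Let $P$ be the population law of the data. The objective is
$$f(x)=P[\ell(x,\cdot)],\qquad x\in\mathbb R^d .$$
A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. The server holds $m_s$ independent samples from $P$, drawn once. In each of $T$ rounds, $M$ anonymous clients participate, and each computes on one local sample.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Bounded Variance).** For every $x$, we have $P[\nabla\ell(x,\cdot)]=\nabla f(x)$ and $P[\|\nabla\ell(x,\cdot)-\nabla f(x)\|^2]\le\sigma^2$.

**Assumption 3 (Biased Participation).** The participants' samples are independent draws from an unknown law $Q$, independent of the server data. For some $W\ge1$, every measurable set $A$ satisfies $P(A)\le W\,Q(A)$.

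The constants $L,\Delta,\sigma,W$ are known. For $N$ equally weighted clients, Assumption 3 holds whenever each client is drawn with probability at least $1/(WN)$. These probabilities may depend arbitrarily on the clients' data. Uniform sampling is the case $W=1$.

### B. A Lower Bound on the Server Dataset

**Theorem 1.** *Let $\epsilon\le\sigma/4$, $L\Delta\ge2\epsilon^2$ and $W\ge1+2\epsilon/\sigma$. Suppose an algorithm returns an $\epsilon$-stationary point with probability at least $3/4$ on every instance satisfying Assumptions 1–3. Then*
$$m_s\ge\frac{\sigma^2}{24\,\epsilon^2}.$$
*This holds even if $d=1$ and the algorithm is given $Q$.*

*Proof.* See Appendix A.

**Remark 1.** Even a slight skew makes server data indispensable. The bound charges for just one gradient estimate, whereas training may require $L\Delta/\epsilon^2$ adaptively chosen ones. We show next that the others cost almost no further server data.

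## IV. FedTCR

### A. Design

We first give the idea informally. Put $\alpha=\epsilon/\sigma$. Clients multiply their gradients by a weight $w(z)$, and the server corrects $w$ whenever its own data contradicts their report. About $\alpha^{-2}$ corrections suffice. Each one reveals a few bits about the server data, so a direct union bound would require $\alpha^{-4}$ samples. Two devices avoid this.

*Chains.* We allow a first block of server data to be overfitted, and we reweight it to agree with a second block. The second is reweighted to agree with a third, and so on. If one link makes $n$ corrections and blocks have size $m$, the next link makes only about $n/(m\alpha^2)$. With $m$ slightly above $\alpha^{-2}$, the last block is essentially untouched.

*Tiers.* The chain needs bounded weights, but heavy-tailed gradients can concentrate corrections on rare points. A point whose weights leave a prescribed range is handed to a new chain with its own blocks. The mass of such points halves from one tier to the next.

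### B. Parameters and State

Fix $0<\epsilon\le\sigma$ and $0<\delta\le1/2$. For an integer $\Lambda\ge2$, set
$$\eta=\frac{\epsilon}{10^3\sigma\Lambda^{3/2}},\qquad \gamma=\frac{\eta^2}{\Lambda},\qquad \bar W=8\Lambda W,$$
$$m=\Big\lceil\frac{10^5\Lambda^4}{\gamma}\Big\rceil,\qquad b=\Big\lceil\frac{\Lambda\bar W}{\gamma}\Big\rceil,\qquad I=\Big\lceil\frac{8L\Delta}{\epsilon^2}+\frac{15\Lambda}{\gamma}\Big\rceil+1 .$$
Take the least $\Lambda\ge2$ for which
$$2^\Lambda\ge\max\{2b,\;12\Lambda^2I/\delta\}.\tag{1}$$
The right side is polynomial in $\Lambda$, so
$$\Lambda=O\Big(\log\frac{W(L\Delta+\sigma^2)}{\delta\epsilon^2}\Big).$$

The server forms $\Lambda^2$ disjoint blocks of $m$ samples. Their empirical laws are $\hat P_{k,j}$, for tiers $1\le k\le\Lambda$ and positions $1\le j\le\Lambda$. Each iteration uses a new batch of $b$ participants, with empirical law $\hat Q$. We put $\hat P_{k,0}=\hat Q$.

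For $0\le j<\Lambda$, link $(k,j)$ joins positions $j$ and $j+1$. It carries a positive function $r_{k,j}$ on the data space. Initially $r_{k,0}\equiv\gamma$, and $r_{k,j}\equiv1$ for $j\ge1$.

A point $z$ is *spent in tier $k$* if
$$r_{k,0}(z)>\bar W\qquad\text{or}\qquad |r_{k,j}(z)-1|>\frac1{2\Lambda}\ \text{ for some } j\ge1 .$$
Let $E_k$ be the set of points spent in all tiers before $k$, so that $E_1$ is the whole space. Tier $k$ is responsible for $Z_k=E_k\setminus E_{k+1}$. Define
$$R_{k,j}=\prod_{i=j}^{\Lambda-1}r_{k,i},\qquad R_{k,\Lambda}=1,\qquad w=\sum_{k=1}^{\Lambda}\mathbf 1_{Z_k}R_{k,0}.$$

The state also contains the model $x$ and a rough gradient estimate $c$. To initialize $c$ we use the geometric median of means.

**Fact 1** ([24]). *From $O((1+\sigma^2/s^2)\log(2/\beta))$ i.i.d. random vectors with variance at most $\sigma^2$, one can estimate their mean within Euclidean distance $s$ with probability at least $1-\beta$.*

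### C. One Iteration

Center, rescale and truncate the sample gradient:
$$\tilde u(z)=\frac{\eta}{2\sigma}\big(\nabla\ell(x,z)-c\big),\qquad u=\tilde u\,\mathbf 1\Big\{\|\tilde u\|\le\frac1{16\Lambda}\Big\}.$$
A *probe* is a vector $\xi\sim N(0,I_d)$. It defines the scalar function
$$a=\frac{\langle\xi,u\rangle}{2\sqrt\Lambda}\,\mathbf 1\big\{|\langle\xi,u\rangle|\le2\sqrt\Lambda\,\|u\|\big\}.$$
For this probe and link $(k,j)$, let
$$g=\mathbf 1_{Z_k}R_{k,j+1}\big(a-(16j+8)a^2\big).\tag{2}$$
The link *raises an alarm* if
$$\hat P_{k,j+1}[g-g^2]-\hat P_{k,j}\big[r_{k,j}(g+g^2)\big]\ge2\gamma.\tag{3}$$

**Algorithm 1: FedTCR**

1. Set $x=x_0$. Apply Fact 1 to $O(\Lambda)$ separate server samples, so that $\|c-\nabla f(x_0)\|\le\sigma$ with probability at least $1-e^{-\Lambda}$.
2. Repeat at most $I$ times:
   - Draw $3\Lambda$ new probes, and collect a new batch over $\lceil b/M\rceil$ rounds.
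   - Examine (3) for all probes and links in a fixed order. At the first alarm, replace $r_{k,j}$ by $r_{k,j}(1+g)$ and end the iteration.
   - If there is no alarm, set $v=c+(2\sigma/\eta)\,\hat Q[wu]$. If $\|v\|\le3\epsilon/4$, return $x$. Otherwise set $x\leftarrow x-\frac{\epsilon}{2L}\frac{v}{\|v\|}$ and $c\leftarrow v$.
3. Return $x$.

The server broadcasts $x$, $c$, the probes, and the record $(x,c,\xi,k,j)$ of each past alarm. A participant replays these records at its own sample $z$ to find its tier and weights. It returns $w(z)u(z)$ and its contributions to the $3\Lambda^2$ tests with $j=0$. The server needs only the sums of these messages.

### D. Comparison with FedCLG

Like the client-side version of FedCLG, our method sends a correction to the clients. FedCLG sends a server gradient, whose sampling error enters the model. In FedTCR, the server blocks affect training only through the positions of the alarms. This is what makes them reusable.

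The price is downlink traffic and client computation. There can be $\tilde O(\sigma^2/\epsilon^2)$ records, and a participant evaluates one gradient for each. The uplink is $d+3\Lambda^2$ numbers per participant.

## V. Convergence Analysis of FedTCR

**Theorem 2.** *Let $0<\epsilon\le\sigma$ and $0<\delta\le1/2$. Under Assumptions 1–3, FedTCR returns an $\epsilon$-stationary point with probability at least $1-\delta$. Its server dataset size and number of rounds satisfy*
$$m_s=O\Big(\frac{\Lambda^{10}\sigma^2}{\epsilon^2}\Big),\qquad T=O\Big(\frac{L\Delta+\Lambda^5\sigma^2}{\epsilon^2}\Big(1+\frac{\Lambda^6W\sigma^2}{M\epsilon^2}\Big)\Big).$$

*Proof.* See Appendix B.

Solving these bounds for $\epsilon$ gives a rate.

**Corollary 1.** *With high probability, FedTCR achieves*
$$\|\nabla f(x)\|^2=\tilde O\left(\frac{\sigma^2}{m_s}+\sqrt{\frac{W\sigma^2(L\Delta+\sigma^2)}{MT}}+\frac{L\Delta+\sigma^2}{T}\right)$$
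*whenever this bound is at most $\sigma^2$. The hidden factor is polylogarithmic in $W$, $m_s$, $1+L\Delta/\sigma^2$ and $1/\delta$.*

**Remark 2.** Theorems 1 and 2 show that the server sample complexity is $\tilde\Theta(\sigma^2/\epsilon^2)$. In terms of the squared gradient norm, server-only SGD guarantees order $m_s^{-1/2}$, and the clients alone cannot guarantee convergence. Together they achieve order $m_s^{-1}$.

**Remark 3.** SGD with the true importance weights $dP/dQ$ has the standard guarantee of $O(L\Delta/\epsilon^2+WL\Delta\sigma^2/(M\epsilon^4))$ rounds. When $\sigma^2=O(L\Delta)$, FedTCR matches this up to logarithms without knowing the weights. We do not prove a lower bound on rounds.

**Remark 4.** Suppose $f$ satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-\inf f)$. With enough rounds, the excess risk is $\tilde O(\sigma^2/(\mu m_s))$, with no polynomial dependence on $L/\mu$.

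We now let participation vary over time.

**Theorem 3.** *Keep Assumptions 1 and 2. Let the participants' samples be independent of each other and of the server data, with law $Q_t$ in round $t$. The sequence $(Q_t)$ is unknown and fixed in advance, and $P\le WQ_t$ for all $t$. Let $m_s$ and $T$ be as in Theorem 2. In each of the following cases, an $\epsilon$-stationary point can be found with probability at least $1-2\delta$.*

*(a) The sequence changes at most $S$ times, for a known $S$. Then $O(m_s+\sigma^2\epsilon^{-2}\log(S+1))$ server samples and $O((S+1)T)$ rounds suffice.*

*(b) The sequence is arbitrary, subject also to $Q_t\le WP$. Then $m_s$ server samples and $n^H$ rounds suffice, where $n=Ib$ and $H=\lceil n\delta^{-2}\log(2W)\rceil$.*

*Proof.* See Appendix C.

**Remark 5.** Part (b) concerns server data only: arbitrary drift within these bounds does not increase the amount required. Its number of rounds is far from practical.

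## VI. Conclusion

Under unknown and biased participation, the server data needed for an entire non-convex training run is, up to logarithms, the data needed to estimate one gradient. This justifies the use of a small server dataset to guide the clients, as proposed in [1], without uniform sampling or a fresh dataset in each round.

The results are theoretical, and the constants and logarithmic powers are large. Two problems remain open: shortening the downlink description of the weights, and handling arbitrary drift in polynomially many rounds.

## References

[1] J. Bian, L. Wang, K. Yang, C. Shen, and J. Xu, "Accelerating hybrid federated learning convergence under partial participation," arXiv:2304.05397, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] K. Yang, S. Chen, and C. Shen, "On the convergence of hybrid server-clients collaborative training," *IEEE J. Sel. Areas Commun.*, 2023.

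[4] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[5] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[6] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[7] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," arXiv:2306.03401, 2023.

[8] G. Morishita, "Who trains matters: Federated learning under enrollment and participation selection biases," arXiv:2604.26604, 2026.

[9] H. Yang, P. Qiu, P. Khanduri, M. Fang, and J. Liu, "Understanding server-assisted federated learning in the presence of incomplete client participation," ICML, 2024.

[10] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," preprint, 2025.

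[11] J.-C. Deville and C.-E. Särndal, "Calibration estimators in survey sampling," *J. Amer. Statist. Assoc.*, 1992.

[12] M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold, "Universal adaptability: Target-independent inference that competes with propensity scoring," *PNAS*, 2022.

[13] M. Hardt and G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," FOCS, 2010.

[14] X. Nguyen, M. Wainwright, and M. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, 2010.

[15] B. Rhodes, K. Xu, and M. Gutmann, "Telescoping density-ratio estimation," NeurIPS, 2020.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," NeurIPS, 2015.

[17] A. Blum and M. Hardt, "The Ladder: A reliable leaderboard for machine learning competitions," ICML, 2015.

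[18] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," STOC, 2016.

[19] X. Lyu and K. Talwar, "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," arXiv:2412.14396, 2024.

[20] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, and S. Zhou, "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699, 2026.

[21] J. S. Huh, "Efficient adaptive data analysis over dense data distributions," arXiv:2602.07732, 2026.

[22] V. Feldman and T. Steinke, "Generalization for adaptively-chosen estimators via stable median," COLT, 2017.

[23] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," SODA, 2017.

[24] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, 2015.

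[25] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.

[26] M. Qiao and G. Valiant, "A theory of selective prediction," COLT, 2019.

## Appendix A: Proof of Theorem 1

Let $z\in\{-1,1\}$, $x_0=0$ and $\ell(x,z)=Lx^2/2+\sigma zx$. Let $Q$ be uniform. Put $\rho=2\epsilon/\sigma\le1/2$, and consider the two populations $P_\pm(z)=(1\pm\rho z)/2$.

Both satisfy Assumptions 1–3, with initial gap $2\epsilon^2/L$. Their gradients are $Lx\pm2\epsilon$, so no point is $\epsilon$-stationary for both. The clients' samples have the same law in the two cases. Success with probability $3/4$ in both therefore forces
$$\mathrm{TV}\big(P_+^{\otimes m_s},P_-^{\otimes m_s}\big)\ge\tfrac12 .$$
We have $\mathrm{KL}(P_+\|P_-)=\rho\log\frac{1+\rho}{1-\rho}\le3\rho^2$. Pinsker's inequality gives $1/4\le3m_s\rho^2/2$, which is the claim. ∎

## Appendix B: Proof of Theorem 2

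We regard the batches and probes of all $I$ iterations as drawn in advance. We use the elementary inequalities
$$y-y^2\le\log(1+y)\le y-\frac{y^2}3,\qquad \log^2(1+y)\le2y^2\qquad(|y|\le\tfrac12).\tag{4}$$

### Step 1: Deterministic bounds

The facts in this step hold for any sequence of alarms, whether or not they satisfy (3).

An update in tier $k$ changes weights only on $Z_k$. Hence a spent point stays spent, and each set $E_k$ only grows. Outside $E_k$, the functions $r_{k,j}$ keep their initial values.

We have $|a|\le\|u\|\le1/(16\Lambda)$. So $|a-sa^2|\le2|a|$ whenever $0\le s\le16\Lambda$. On $Z_k$, for $j\ge1$, we have $0<R_{k,j}\le(1+\frac1{2\Lambda})^\Lambda\le2$. The function in (2) therefore satisfies
$$|g|\le\frac1{4\Lambda},\qquad g^2\le8\,\mathbf 1_{Z_k}R_{k,j+1}\,a^2.\tag{5}$$
Only unspent points are updated. Consequently, everywhere and at all times,
$$0<r_{k,0}\le2\bar W,\qquad |r_{k,j}-1|\le\frac1\Lambda\le\frac12\quad(j\ge1).\tag{6}$$

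Let $n_{k,j}$ count the updates made so far on link $(k,j)$. Define
$$p_k=\max\{2^{1-k},\gamma\},\qquad B_{k,j}=\Big\lceil\frac{2^{1-j}\Lambda p_k}{\gamma}\Big\rceil\quad(0\le j<\Lambda),$$
$$\theta_{k,j}=\frac{72\Lambda B_{k,j-1}}m\quad(1\le j\le\Lambda).$$
Call a state *admissible* if $n_{k,j}\le B_{k,j}$ for every link. Both $B_{k,j}$ and $\theta_{k,j}$ are nonincreasing in $j$.

Since $p_k\ge\gamma$, we have $\sum_jB_{k,j}\le5\Lambda p_k/\gamma$. Also $\sum_{k\le\Lambda}p_k\le2+\Lambda\gamma\le3$. With $m\gamma\ge10^5\Lambda^4$, this gives
$$\sum_{k,j}B_{k,j}\le\frac{15\Lambda}\gamma,\qquad \sum_j\theta_{k,j}\le\frac{p_k}{200\Lambda^2}.\tag{7}$$
Next, $B_{k,j-1}\le2B_{k,j}$. Condition (1) gives $2^\Lambda\ge4\Lambda/\gamma$, so $B_{k,\Lambda-1}=1$. It also gives $2^\Lambda\ge2\bar W/\gamma$. Hence
$$\theta_{k,j}<\gamma B_{k,j}\ \ (1\le j<\Lambda),\qquad \theta_{k,\Lambda}\le\gamma,\qquad p_{\Lambda+1}=\gamma,\qquad \log\frac{2\bar W}\gamma\le\Lambda.\tag{8}$$

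### Step 2: Concentration of the server blocks

For a state and a tier $k$, let $\mathcal H_k$ consist of:

- the indicator $\mathbf 1_{E_k}$;
- the functions $r_{k,i}-1$ and $\log r_{k,i}$, for $1\le i<\Lambda$;
- the functions $\mathbf 1_{Z_k}(a-16\Lambda a^2)$, for the probes of the iteration starting from this state.

This family has at most $5\Lambda$ members. By Step 1, each is bounded by $1$ in absolute value.

**Lemma 1.** *With probability at least $1-\Lambda^2e^{-\Lambda}$, every admissible state reached by the algorithm satisfies*
$$\big|\hat P_{k,j}[h]-P[h]\big|\le\frac{P[h^2]}{18}+\theta_{k,j}\tag{9}$$
*for all $1\le k,j\le\Lambda$ and all $h\in\mathcal H_k$.*

*Proof.* First let $h$ be fixed, with $|h|\le1$. For $\lambda=\pm1/18$, we have $P[e^{\lambda h}]\le\exp(\lambda P[h]+\lambda^2P[h^2])$. Markov's inequality then gives
$$\Pr\Big(\big|\hat P_{k,j}[h]-P[h]\big|>\frac{P[h^2]}{18}+\frac{18t}m\Big)\le2e^{-t}.\tag{10}$$

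Now fix a block $(k,j)$ and condition on all randomness other than this block. Write $B=B_{k,j-1}$. The block is read only by tests on link $(k,j-1)$ and, if $j<\Lambda$, on link $(k,j)$. Over the whole run there are at most $6\Lambda I$ such tests, indexed by iteration, probe and link.

For a set $\mathcal L$ of at most $2B$ of these indices, define a *replay* of the algorithm. In the replay, a test on these links raises an alarm exactly when its index is in $\mathcal L$. Everything else is computed as usual. A replay never reads the block, so the functions it produces are independent of the block.

By (1), there are at most $(6\Lambda I+1)^{2B}\le e^{2\Lambda B}$ replays. Each produces at most $5\Lambda(I+1)\le e^\Lambda/2$ functions in its families $\mathcal H_k$. Apply (10) to all of them with $t=4\Lambda B$. The total failure probability is at most
$$e^{2\Lambda B}\cdot e^{\Lambda}\cdot e^{-4\Lambda B}\le e^{-\Lambda}.$$

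Consider an admissible state of the actual run. The links in question have made at most $2B$ updates, and every examined test that raised an alarm caused an update. The replay whose set $\mathcal L$ lists those updates therefore reaches the same state at the same iteration. So (9) holds for that state. A union bound over the $\Lambda^2$ blocks finishes the proof. ∎

### Step 3: Concentration of the batches and probes

In a given iteration, put $e=P[u]-\hat Q[wu]$.

**Lemma 2.** *In each iteration, the following hold except with probability $(3\Lambda^2+6\Lambda+1)e^{-\Lambda}$.*

*(i) For every probe and tier, the function $g$ of link $(k,0)$ satisfies*
$$Q[r_{k,0}\,g]\le\hat Q[r_{k,0}(g+g^2)]+\gamma .$$

*(ii) For every probe, $a=\langle\xi,u\rangle/(2\sqrt\Lambda)$ at all points of the batch, and*
$$P\Big[\Big|a-\frac{\langle\xi,u\rangle}{2\sqrt\Lambda}\Big|\Big]\le\eta^2 .$$

*(iii) Some probe satisfies $\langle\xi,e\rangle\ge\|e\|/2$.*

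*Proof.* The state at the start of the iteration, the batch and the probes are mutually independent.

For (i), condition on the state and the probes. Put $y=r_{k,0}g/\bar W$. Since $r_{k,0}\le\bar W$ on $Z_k$, we have $|y|\le1/2$ and $\bar Wy^2\le r_{k,0}g^2$. By (4), $\exp(-y-y^2)\le1-y$. Hence
$$\mathbb E\exp\big(-b\,\hat Q[y+y^2]\big)\le\exp(-b\,Q[y]).$$
So $Q[y]\le\hat Q[y+y^2]+\Lambda/b$, except with probability $e^{-\Lambda}$. Multiply by $\bar W$ and use $\bar W\Lambda/b\le\gamma$. There are $3\Lambda^2$ such events.

For (ii) and (iii), condition on the state and the batch. Let $G$ be standard normal. We have $\Pr(|G|>2\sqrt\Lambda)\le2e^{-2\Lambda}$. So a given probe is truncated at some batch point with probability at most $2be^{-2\Lambda}\le e^{-\Lambda}$.

Also, $\mathbb E[|G|\,\mathbf 1\{|G|>2\sqrt\Lambda\}]\le e^{-2\Lambda}$ and $\|u\|\le1$. By Markov's inequality, the bound displayed in (ii) fails for a given probe with probability at most $e^{-2\Lambda}/\eta^2$. This is at most $e^{-\Lambda}$, because $\eta^{-2}\le b$.

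Finally, $\Pr(G\ge1/2)\ge0.3$. So (iii) fails with probability at most $0.7^{3\Lambda}\le e^{-\Lambda}$. ∎

From now on, assume that the initialization of $c$ succeeds, that the conclusion of Lemma 1 holds, and that the conclusions of Lemma 2 hold in every iteration. The total failure probability is at most $12\Lambda^2Ie^{-\Lambda}\le\delta$. The remaining argument is deterministic.

### Step 4: Alarms are few and tiers shrink

**Lemma 3.** *Every state reached satisfies $n_{k,j}<B_{k,j}$ for all links, and $P(E_k)\le p_k$ for $1\le k\le\Lambda+1$.*

*Proof.* It suffices to prove this for admissible states. Indeed, the initial state is admissible. An iteration raises at most one counter by one, so the strict inequalities make the next state admissible too.

Define the potentials
$$\Psi_{k,0}=\hat P_{k,1}\big[\log(r_{k,0}/\gamma)\big]-Q[r_{k,0}-\gamma],$$
$$\Psi_{k,j}=\hat P_{k,j+1}[\log r_{k,j}]-\hat P_{k,j}[r_{k,j}-1]\qquad(1\le j<\Lambda).$$
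Each starts at zero and changes only when its own link is updated.

For $j\ge1$, an update changes $\Psi_{k,j}$ by
$$\hat P_{k,j+1}[\log(1+g)]-\hat P_{k,j}[r_{k,j}\,g].$$
By (3) and (4), this is at least $2\gamma$. For $j=0$, the change has the same form with $Q$ in place of $\hat P_{k,0}$. By Lemma 2(i), it is at least $\gamma$. Therefore
$$\Psi_{k,0}\ge\gamma n_{k,0},\qquad \Psi_{k,j}\ge2\gamma n_{k,j}\quad(j\ge1).\tag{11}$$

Fix an admissible state. We argue by induction on $k$, starting from $P(E_1)=1=p_1$. Suppose that $P(E_k)\le p_k$.

*The client link.* By Step 1, $\log(r_{k,0}/\gamma)\le\Lambda\mathbf 1_{E_k}$. Combining (11), (9) and (7) gives
$$\gamma n_{k,0}+Q[r_{k,0}]\le\Lambda\Big(\frac{19}{18}p_k+\theta_{k,1}\Big)+\gamma<2\Lambda p_k,$$
where we used $\gamma\le p_k$ and $\Lambda\ge2$. Thus $n_{k,0}<B_{k,0}$. Assumption 3 and Markov's inequality give
$$P(r_{k,0}>\bar W)\le\frac{W\,Q[r_{k,0}]}{\bar W}\le\frac{p_k}4.\tag{12}$$

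*The server links.* Let $j\ge1$ and $\phi=r_{k,j}-1$. By (6), $|\phi|\le1/2$. Apply (9) to both terms of $\Psi_{k,j}$, and then use (4):
$$
\begin{aligned}
2\gamma n_{k,j}\le\Psi_{k,j}
&\le P[\log(1+\phi)-\phi]+\frac{P[\log^2(1+\phi)]+P[\phi^2]}{18}+2\theta_{k,j}\\
&\le-\frac{P[\phi^2]}6+2\theta_{k,j}.
\end{aligned}
$$
By (8), $n_{k,j}\le\theta_{k,j}/\gamma<B_{k,j}$. Moreover $P[\phi^2]\le12\theta_{k,j}$, so
$$P\Big(|\phi|>\frac1{2\Lambda}\Big)\le48\Lambda^2\theta_{k,j}.\tag{13}$$

Every point of $E_{k+1}$ is spent in tier $k$. Adding (12) and (13), and using (7),
$$P(E_{k+1})\le\frac{p_k}4+\frac{48}{200}\,p_k\le\frac{p_k}2\le p_{k+1}.$$
This completes the induction. ∎

By (7), at most $15\Lambda/\gamma$ iterations end with an alarm.

### Step 5: An iteration without alarms gives an accurate gradient

**Lemma 4.** *Suppose that $\|c-\nabla f(x)\|\le\sigma$ and that the iteration raises no alarm. Then $\|v-\nabla f(x)\|\le\epsilon/4$.*

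*Proof.* Assumption 2 gives $P[\|\tilde u\|^2]\le\eta^2$. Hence $P[a^2]\le\eta^2$ for every probe.

Fix a probe and a tier. For $0\le j\le\Lambda$, set
$$A_j=\hat P_{k,j}\big[\mathbf 1_{Z_k}R_{k,j}(a-16ja^2)\big].$$
By (2) and (5), the function $g$ of link $(k,j)$ satisfies
$$g-g^2\ge\mathbf 1_{Z_k}R_{k,j+1}\big(a-16(j+1)a^2\big),$$
$$r_{k,j}(g+g^2)\le\mathbf 1_{Z_k}R_{k,j}\big(a-16ja^2\big).$$
Since (3) fails, $A_{j+1}\le A_j+2\gamma$. Summing along the chain gives
$$A_\Lambda\le\hat Q[\mathbf 1_{Z_k}wa]+2\Lambda\gamma .$$

The state is admissible by Lemma 3. Apply (9) to the last block, using $|a-16\Lambda a^2|\le2|a|$ and $\theta_{k,\Lambda}\le\gamma$. This gives
$$A_\Lambda\ge P[\mathbf 1_{Z_k}a]-17\Lambda\,P[\mathbf 1_{Z_k}a^2]-\gamma .$$

The sets $Z_1,\dots,Z_\Lambda,E_{\Lambda+1}$ partition the data space. Lemma 3 and (8) give $P(E_{\Lambda+1})\le\gamma$. By Cauchy–Schwarz, $P[\mathbf 1_{E_{\Lambda+1}}a]\le\eta\sqrt\gamma\le\eta^2$. Summing over the tiers and using $\Lambda\gamma=\eta^2$, we obtain for every probe
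$$P[a]-\hat Q[wa]\le17\Lambda\eta^2+\Lambda(2\Lambda+1)\gamma+\eta^2\le21\Lambda\eta^2 .$$

Take the probe from Lemma 2(iii). By Lemma 2(ii),
$$\frac{\|e\|}2\le\langle\xi,e\rangle\le2\sqrt\Lambda\,\big(21\Lambda\eta^2+\eta^2\big).$$
So $\|e\|\le88\Lambda^{3/2}\eta^2$. The truncation of $\tilde u$ contributes
$$\|P[\tilde u-u]\|\le16\Lambda\,P[\|\tilde u\|^2]\le16\Lambda\eta^2 .$$
Finally, $\nabla f(x)=c+(2\sigma/\eta)P[\tilde u]$. Therefore
$$\|v-\nabla f(x)\|\le\frac{2\sigma}\eta\cdot104\Lambda^{3/2}\eta^2=0.208\,\epsilon\le\frac\epsilon4 .$$
∎

### Step 6: Descent and termination

The condition $\|c-\nabla f(x)\|\le\sigma$ holds initially. An alarm changes neither $x$ nor $c$. After a model step, Lemma 4 and smoothness bound the new error by $\epsilon/4+\epsilon/2\le\sigma$. So Lemma 4 applies in every iteration without an alarm.

If such an iteration returns $x$, then $\|\nabla f(x)\|\le3\epsilon/4+\epsilon/4=\epsilon$. Otherwise,
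$$\Big\langle\nabla f(x),\frac v{\|v\|}\Big\rangle\ge\|v\|-\frac\epsilon4\ge\frac\epsilon2 .$$
The step then lowers $f$ by at least
$$\frac{\epsilon}{2L}\cdot\frac\epsilon2-\frac L2\Big(\frac\epsilon{2L}\Big)^2=\frac{\epsilon^2}{8L}.$$
There are thus at most $8L\Delta/\epsilon^2$ model steps, in addition to at most $15\Lambda/\gamma$ alarms. The algorithm returns an $\epsilon$-stationary point within $I$ iterations.

It uses $\Lambda^2m+O(\Lambda)$ server samples and at most $I\lceil b/M\rceil$ rounds. Substituting $1/\gamma=10^6\Lambda^4\sigma^2/\epsilon^2$ gives the stated bounds. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Let $T'=O(T)$ be the round bound of Theorem 2 for accuracy $\epsilon/2$. Divide time into $S+1$ consecutive windows of $T'$ rounds. In each window, run FedTCR from scratch with accuracy $\epsilon/2$, using the same server data.

At least one window contains no change of law, and this window is fixed in advance. Its run uses nothing from the other runs. By Theorem 2, it returns an $(\epsilon/2)$-stationary point with probability at least $1-\delta$.

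Now take a separate server sample, which is independent of all $S+1$ outputs. Apply Fact 1 at each output with $s=\epsilon/4$ and $\beta=\delta/(S+1)$, and return the output with the smallest estimated gradient norm. With probability at least $1-2\delta$, its true gradient norm is at most $\epsilon/2+2\cdot\epsilon/4=\epsilon$. The extra sample has size $O(\sigma^2\epsilon^{-2}\log(2(S+1)/\delta))$.

**Part (b).** We use the random-scale idea from selective prediction [25], [26]. Arrange the first $n^H$ rounds, in order, as the leaves of a complete $n$-ary tree of depth $H$. For a node $\nu$, let $\bar Q_\nu$ be the average of $Q_t$ over the leaves below it.

Choose a depth uniformly from $\{0,\dots,H-1\}$, and then a uniform node $\nu$ at that depth. Let $\nu_1,\dots,\nu_n$ be its children. Below each child, independently choose a uniform round and use one participant from it. Run FedTCR on these $n=Ib$ participants in their order of arrival. Given $\nu$, their samples have joint law $\bigotimes_i\bar Q_{\nu_i}$.

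Let $K_s$ be the average of $\mathrm{KL}(\bar Q_\nu\|P)$ over the nodes at depth $s$. Since $Q_t\le WP$, we have $0\le K_s\le\log W$. Each node's law is the average of its children's laws, so
$$\frac1n\sum_i\mathrm{KL}(\bar Q_{\nu_i}\|\bar Q_\nu)=\frac1n\sum_i\mathrm{KL}(\bar Q_{\nu_i}\|P)-\mathrm{KL}(\bar Q_\nu\|P).$$
When we average over $\nu$, the right side telescopes across depths:
$$\mathbb E_\nu\,\mathrm{KL}\Big(\bigotimes_i\bar Q_{\nu_i}\,\Big\|\,\bar Q_\nu^{\otimes n}\Big)=\frac{n(K_H-K_0)}H\le\delta^2 .$$
By Pinsker's and Jensen's inequalities, the expected total variation distance between these two product laws is at most $\delta$.

Every $\bar Q_\nu$ satisfies $P\le W\bar Q_\nu$. By Theorem 2, FedTCR fails with probability at most $\delta$ on samples from $\bar Q_\nu^{\otimes n}$. On the actual samples it therefore fails with probability at most $2\delta$. ∎
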